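# Hybrid Modulo First-Order Equations: Exactly When Separately Syntactic Functions Are Syntactic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid supports higher-order abstract syntax in classical logic through a predicate that separates syntactic functions from exotic ones. Its abstract interface depends on a lemma of Martin and Felty: a function that is syntactic in each argument separately is syntactic. We determine when this lemma survives the addition of first-order equations. For a consistent theory $E$ over a countable signature, it holds modulo $E$ if and only if the set of variables is uncountable or $E$ is *taut*, meaning that identifying variables never erases one. In exactly these cases, the syntactic functions are the functions that preserve congruences. In all other cases, such as exclusive or with countably many variables, no choice of binder and predicate on these terms satisfies the interface. Both sufficient conditions extend to any finitary syntax with infinitely many variables of each sort, even when its equations involve binders. We apply the results to typed and untyped λ-calculi.

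## 1 Introduction

Hybrid [1] represents variable binding in Isabelle/HOL by higher-order abstract syntax (HOAS). Its binder $\mathsf{LAM}$ takes a function from terms to terms as its argument. Most such functions are *exotic* [10], in that they do not arise by filling the holes of a term. A predicate $\mathsf{abstr}$ picks out the remaining ones, the *syntactic* functions.

Martin and Felty [15] gave Hybrid an interface that hides its de Bruijn implementation. Their key lemma says that a function of two arguments is syntactic as soon as all its slices, obtained by fixing one argument, are syntactic. We call this the *slice property*. It is the reason why one predicate on unary functions suffices for reasoning about nested binders.

Their definition of $\mathsf{abstr}$ recurses on the structure shared by all values of a function, and so presupposes free constructors. Yet object languages are often taken modulo equations, such as associativity and commutativity, the cancellation laws of cryptographic messages, or β-conversion. Our goal is to find out which of these languages admit such an interface.

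For first-order equations we give a complete answer. The obstruction is a term such as $x\oplus y$, which depends on $x$ but ceases to do so when $y$ is identified with $x$.

- If the equations admit no such term, the slice property holds in every arity, even with no free variables at all. Moreover, a function is syntactic exactly when it preserves congruences.
- If they admit such a term and the language is countable, then continuum many exotic functions have syntactic slices. No redefinition of $\mathsf{abstr}$ or $\mathsf{LAM}$ can then satisfy the interface.
- With uncountably many variables, the slice property and the characterization by congruences hold for every theory.

Thus Hybrid's choice of the natural numbers as its type of variables matters, although every term is finite.

Section 2 sets up the abstract notions and states the main theorems. Section 3 constructs de Bruijn syntax modulo equations, and Section 4 defines $\mathsf{LAM}$ on it. Section 5 proves the positive results and Section 6 their converse. Section 7 treats λ-calculi, and Section 8 shows that two of our hypotheses cannot be dropped. Related work is discussed in Section 9. The proofs are carried out in ZFC and have not been mechanized.

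## 2 An Abstract View of Syntax

We first isolate what we need to know about substitution. All maps and relations respect sorts.

**Definition 1.** A *syntax* consists of a sorted set $V$ of variables, infinite at each sort, a sorted set $A$ of terms in which each variable denotes a term, and an action $t\mapsto t\sigma$ of the substitutions $\sigma:V\to A$. We require
$$x\sigma=\sigma(x),\qquad t\,\mathrm{id}=t,\qquad (t\sigma)\sigma'=t(\sigma\sigma').$$
Each term $t$ must have a finite *support*: a set $X\subseteq V$ such that $t\sigma=t\sigma'$ whenever $\sigma$ and $\sigma'$ agree on $X$.

Finite terms, with or without binders, modulo any congruence closed under substitution form a syntax.

If $X$ and $Y$ support $t$, then so does $X\cap Y$: pass through a substitution that agrees with $\sigma$ on $X$ and with $\sigma'$ on $Y$. Hence $t$ has a least support $\operatorname{ess}(t)$, the set of its *essential* variables. For distinct variables $x,y$ of the same sort we have
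$$\operatorname{ess}(t\sigma)\subseteq\bigcup_{z\in\operatorname{ess}(t)}\operatorname{ess}(z\sigma),
\qquad x\notin\operatorname{ess}(t)\iff t[y/x]=t. \tag{1}$$

A *renaming* is a map $\rho:V\to V$, not necessarily injective. By (1), $\operatorname{ess}(t\rho)\subseteq\rho(\operatorname{ess}t)$. Equality holds if $\rho$ is injective on $\operatorname{ess}(t)$, since the renaming can then be undone.

**Definition 2.** A syntax is *taut* if $\operatorname{ess}(t\rho)=\rho(\operatorname{ess}t)$ for all terms $t$ and renamings $\rho$. A first-order equational theory is taut if its free algebra on an infinite set is taut.

The choice of infinite set is immaterial, since each instance involves finitely many variables. If every axiom has the same variables on both sides, then all variables of a term are essential, and the theory is taut. This covers associativity, commutativity, unit laws and idempotence. Confluent left-linear rewrite systems are also taut (Lemma 20). The following theories are not.

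| Theory | Term | After renaming $y$ to $x$ |
|---|---|---|
| exclusive or | $x\oplus y$ | $0$ |
| groups | $xy^{-1}$ | $1$ |
| lattices | $x\vee(y\wedge z)$ | $x$ |
| decryption | $\mathsf{dec}(\mathsf{enc}(z,x),y)$ | $z$ |
| idempotent conditional | $\mathsf{if}(z,x,y)$ | $x$ |

**Definition 3.** A function of $n$ arguments is *syntactic* if it has the form $\bar a\mapsto t[\bar a/\bar x]$ for a term $t$ and distinct variables $\bar x$. It is *separately syntactic* if fixing all arguments but one always gives a syntactic function. A *congruence* is an equivalence relation preserved by all syntactic functions. A function is *compatible* if it preserves all congruences.

The syntactic functions include constants and projections and are closed under composition. A separately syntactic function is compatible, as one sees by changing one argument at a time. The kernel of any substitution $\sigma$ is a congruence, because $t[\bar a/\bar x]\sigma$ depends on $\bar a$ only through $\bar a\sigma$.

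Now let $E$ be a set of first-order equations between operation symbols from a set $\Omega$, each of finite arity. We call $E$ *consistent* if it does not prove $x=y$. Write $\mathit{expr}(V)$ for Hybrid's type of terms with variables from $V$, extended by the new symbols $\Omega$ and taken modulo $E$ (Definition 6). Here $V$ may also be finite or empty.

We consider three requirements on a predicate $\mathsf{abstr}$ and an operator $\mathsf{LAM}$, both defined on all functions $\mathit{expr}(V)\to\mathit{expr}(V)$.

- **(H1)** Every unary syntactic function satisfies $\mathsf{abstr}$.
- **(H2)** If $\mathsf{abstr}\,S$, $\mathsf{abstr}\,T$ and $\mathsf{LAM}\,S=\mathsf{LAM}\,T$ in $\mathit{expr}(V)$, then $S=T$.
- **(H3)** If all slices of $W$ satisfy $\mathsf{abstr}$, then so does $\lambda x.\,\mathsf{LAM}\,(\lambda y.\,W(x,y))$.

All three hold in [15], where (H3) is the introduction direction of the lemma `abstr_LAM`.

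**Theorem 4.** *Let $E$ be consistent, let $\Omega$ and Hybrid's set of constants be countable, and let $V$ be any set. The following are equivalent.*

- *(a) $E$ is taut or $V$ is uncountable.*
- *(b) Every compatible function on $\mathit{expr}(V)$, of any finite arity, is syntactic.*
- *(c) Every separately syntactic function on $\mathit{expr}(V)$, of any finite arity, is syntactic.*
- *(d) Every separately syntactic binary function on $\mathit{expr}(V)$ is syntactic.*
- *(e) Some $\mathsf{abstr}$ and $\mathsf{LAM}$ satisfy (H1)–(H3).*

*If these conditions fail, there are $2^{\aleph_0}$ separately syntactic binary functions, each agreeing on every finite set with some syntactic function.*

The positive half does not depend on the equations being first-order.

**Theorem 5.** *If a syntax is taut, or has uncountably many variables of each sort, then every compatible function of finite arity is syntactic.*

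In particular, on a free algebra of uncountable rank in any finitary variety, every congruence-preserving function is a polynomial.

## 3 De Bruijn syntax modulo equations

From now on $E$ is consistent.

**Definition 6.** The *raw terms* over $V$ are given by
$$t::=\mathsf{CON}\,a\mid\mathsf{VAR}\,v\mid\mathsf{ERR}\mid\mathsf{BND}\,i\mid\mathsf{APP}(t,t)\mid\mathsf{ABS}(t)\mid\omega(t,\dots,t),$$
with $v\in V$, $i\in\mathbb N$ and $\omega\in\Omega$. The symbols outside $\Omega$ are the *constructors*. Let $D(V)$ be the set of raw terms modulo all instances of $E$, applied in any context.

A raw term is *proper* if each occurrence of $\mathsf{BND}\,i$ lies below more than $i$ occurrences of $\mathsf{ABS}$. The set $\mathit{expr}(V)\subseteq D(V)$ consists of the classes of proper terms. Its syntactic functions are the maps $\bar a\mapsto t[\bar a/\bar x]$ with $t\in\mathit{expr}(V\sqcup\{\bar x\})$.

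The other notions of Definition 3 carry over unchanged. We write $v$ for $\mathsf{VAR}\,v$. Substitution is plain replacement, since proper terms need no shifting of indices. For infinite $V$, both $D(V)$ and $\mathit{expr}(V)$ are syntaxes, and by (1) they assign the same essential variables to a proper term.

The algebra $D(V)$ is initial among the algebras that interpret all these symbols and satisfy $E$. Call an element *rigid* if it is a value of a constructor. The next lemma is the standard description of the sum of a theory with free operations; see, for example, [12].

**Lemma 7.** *The constructors of $D(V)$ are injective and have disjoint ranges. As an $\Omega$-algebra, $D(V)$ is the free $E$-algebra on its set $N$ of rigid elements.*

*Proof.* Write $T(X)$ for the free $E$-algebra on $X$. By consistency we may regard $X$ as a subset of $T(X)$. We also regard $T(X)$ as a subalgebra of $T(Y)$ when $X\subseteq Y$.

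Let $N_0=\emptyset$, and let $N_{k+1}$ consist of the formal expressions $c(d_1,\dots,d_p)$ with $c$ a constructor and $d_i\in T(N_k)$. These sets increase. For their union $N$, the algebra $T(N)=\bigcup_kT(N_k)$ interprets every symbol and satisfies $E$. Recursion on $k$ gives exactly one homomorphism from it to any other such algebra. Hence it is isomorphic to $D(V)$. ∎

We write $e(d)\subseteq N$ for the least support of $d$ in the free algebra $T(N)$.

**Lemma 8.** *If $E$ is taut and $V$ is infinite, then $D(V)$ and $\mathit{expr}(V)$ are taut.*

*Proof.* By recursion on the layers $T(N_k)$, define
$$v(d)=\bigcup_{u\in e(d)}v'(u),$$
where $v'(x)=\{x\}$ for a variable and $v'(c(d_1,\dots,d_p))=\bigcup_i v(d_i)$ for the other constructors. By induction, two substitutions that agree on $v(d)$ agree on each $u\in e(d)$, and hence on $d$. So $v(d)$ supports $d$.

A renaming $\rho$ of $V$ sends rigid elements to rigid elements. It therefore acts on $T(N)$ as a renaming of generators, and tautness of $E$ gives $e(d\rho)=\{u\rho:u\in e(d)\}$. By induction, $v(d\rho)=\rho(v(d))$.

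If $x\in v(d)$ and $y\ne x$, it follows that $d[y/x]\neq d$. Thus $v(d)=\operatorname{ess}(d)$ by (1), and tautness follows. ∎

When $V$ is finite, certain closed terms will stand in for fresh variables.

**Definition 9.** Put $n_0=\mathsf{APP}(\mathsf{ERR},\mathsf{ERR})$ and $n_{i+1}=\mathsf{APP}(\mathsf{ERR},n_i)$. The *tags* are the elements $\tau_i=\mathsf{APP}(n_i,n_i)$.

Let $V\subseteq V'$, and let $\gamma$ be a partial map from $\mathbb N$ to $\mathit{expr}(V')$. The algebra $D_\gamma$ is $D(V')$ with one change: for $i\in\operatorname{dom}\gamma$, the operation $\mathsf{APP}$ sends $(n_i,n_i)$ to $\gamma(i)$. Let $h_\gamma:D(V)\to D_\gamma$ be the unique homomorphism.

This makes sense because the $n_i$ are distinct, and $D_\gamma$ still satisfies $E$, which does not mention $\mathsf{APP}$.

**Lemma 10.**

1. *We have $h_\gamma(\tau_i)=\gamma(i)$ for $i\in\operatorname{dom}\gamma$.*
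2. *The map $h_\gamma$ sends $\mathit{expr}(V)$ into $\mathit{expr}(V')$, and its kernel on $\mathit{expr}(V)$ is a congruence.*
3. *For each raw term $t$ over $V'$ there is a finite set $I$ such that $t$ has the same value in $D_\gamma$ as in $D(V')$ whenever $\operatorname{dom}\gamma$ misses $I$.*

*Proof.* No altered pair has first component $\mathsf{ERR}$, so $h_\gamma$ fixes each $n_i$. This gives the first claim.

Evaluation in $D_\gamma$ replaces some subterms by proper terms, which preserves properness. Syntactic functions are composites of the basic operations, so they preserve the kernel of a homomorphism.

For the last claim, take the indices $i$ for which $n_i$ is the value in $D(V')$ of a subterm of $t$, and use induction on subterms. ∎

## 4 Definition and injectivity of "LAM"

We define $\mathsf{LAM}$ through a term that represents its argument, so we first show that this term is unique.

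**Lemma 11.** *If $t,t'\in\mathit{expr}(V\sqcup\{x\})$ define the same function on $\mathit{expr}(V)$, then $t=t'$.*

*Proof.* Choose raw representatives and an index $i$ outside the two finite sets given by Lemma 10(3). Let $\gamma=\{i\mapsto x\}$. Then
$$t=h_\gamma(t[\tau_i/x])=h_\gamma(t'[\tau_i/x])=t'.\qquad∎$$

Let $\mathsf{bind}_x$ replace each occurrence of $x$ below exactly $k$ occurrences of $\mathsf{ABS}$ by $\mathsf{BND}\,k$. Let $\mathsf{open}_x$ make the reverse replacement. Both respect $E$: the symbols of $\Omega$ bind nothing, so an instance of an axiom is sent to another instance. For proper $t$ we have $\mathsf{open}_x(\mathsf{bind}_x\,t)=t$.

**Definition 12.** Let $\mathsf{abstr}\,S$ mean that $S$ is syntactic. If $S$ is $a\mapsto t[a/x]$, put $\mathsf{LAM}\,S=\mathsf{ABS}(\mathsf{bind}_x\,t)$. If $S$ is not syntactic, put $\mathsf{LAM}\,S=\mathsf{ERR}$.

The use of $\mathsf{ERR}$ follows [15], and it again yields injectivity with a single premise.

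**Lemma 13.** *These definitions satisfy (H1), and they satisfy (H2) with either $\mathsf{abstr}$ premise omitted. If condition (d) of Theorem 4 holds, they satisfy (H3).*

*Proof.* (H1) is immediate. Suppose that $\mathsf{LAM}\,S=\mathsf{LAM}\,T$ and that one of $S,T$ is syntactic. By Lemma 7 the common value is not $\mathsf{ERR}$, so both are syntactic. Cancel $\mathsf{ABS}$ and apply $\mathsf{open}_x$ to obtain $S=T$.

Under (d), a function $W$ as in (H3) has the form $W(a,b)=t[a/x,b/y]$. Hence
$$\mathsf{LAM}(\lambda b.\,W(a,b))=\mathsf{ABS}(\mathsf{bind}_y\,t)[a/x],$$
which is syntactic in $a$. ∎

## 5 Characterizing "abstr"

We begin in an arbitrary syntax, by studying the values of a function at tuples of variables. The number of essential variables in these values plays the role that degree plays for polynomials.

**Definition 14.** Fix a list of $n$ sorts. A *frame* is an infinite set of pairwise disjoint tuples, each consisting of $n$ distinct variables of these sorts. A map $\varphi$ from a frame to terms of one sort is *coherent* if
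$$\varphi(\bar x)[\bar x/\bar y]=\varphi(\bar y)[\bar x/\bar y]$$
for all $\bar x,\bar y$ in the frame. It is *bounded* if, for some $k$, infinitely many tuples $\bar x$ satisfy $|\operatorname{ess}\varphi(\bar x)|\le k$.

**Lemma 15.** *Let $\varphi$ be coherent.*

1. *If $\varphi$ is bounded, it agrees with a syntactic function on infinitely many tuples.*
2. *If the frame is uncountable or the syntax is taut, then $\varphi$ is bounded.*

*Proof.* For the first claim, choose $k+1$ tuples of the frame. Any set of at most $k$ variables misses one of them. So one of them, say $\bar x$, misses $\operatorname{ess}\varphi(\bar y)$ for infinitely many $\bar y$. For these tuples coherence gives
$$\varphi(\bar y)=\varphi(\bar y)[\bar y/\bar x]=\varphi(\bar x)[\bar y/\bar x].$$

For an uncountable frame, the second claim is the pigeonhole principle. In the taut case, fix $\bar x$, take any $\bar y$, and put $\rho=[\bar x/\bar y]$. Then
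$$\rho(\operatorname{ess}\varphi(\bar y))=\operatorname{ess}(\varphi(\bar y)\rho)=\operatorname{ess}(\varphi(\bar x)\rho)=\rho(\operatorname{ess}\varphi(\bar x)).$$
Since $\rho$ moves at most $n$ variables, $|\operatorname{ess}\varphi(\bar y)|\le|\operatorname{ess}\varphi(\bar x)|+n$. ∎

**Lemma 16.** *The restriction of a compatible function $f$ to any frame is coherent. If one such restriction is bounded, then $f$ is syntactic.*

*Proof.* The kernel of $[\bar x/\bar y]$ is a congruence that relates $\bar x$ to $\bar y$ componentwise. This gives coherence.

If the restriction is bounded, Lemma 15 gives a syntactic $P$ that agrees with $f$ on infinitely many tuples of the frame. Given arguments $\bar a$, choose such a tuple $\bar y$ that misses the essential variables of $\bar a$, $f(\bar a)$ and $P(\bar a)$. The substitution $\sigma=[\bar a/\bar y]$ fixes these terms and identifies $\bar y$ with $\bar a$. Since $f$ and $P$ are compatible,
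$$f(\bar a)=f(\bar a)\sigma=f(\bar y)\sigma=P(\bar y)\sigma=P(\bar a)\sigma=P(\bar a).\qquad∎$$

**Proof of Theorem 5.** Choose a frame, uncountable if the syntax is not taut, and apply Lemmas 15(2) and 16. ∎

For Hybrid, tags let us remove the assumption that there are infinitely many variables.

**Lemma 17.** *If $E$ is taut and $V$ is any set, every compatible function $f$ on $\mathit{expr}(V)$ is syntactic.*

*Proof.* Let $V'=V\sqcup\{x_0,x_1,\dots\}$ and $\gamma(i)=x_i$. Let $\sigma$ replace each $x_i$ by $\tau_i$. This is a homomorphism $D_\gamma\to D(V)$, so initiality gives $h_\gamma(d)\sigma=d$. On a frame made of the new variables, define
$$\varphi(\bar x)=h_\gamma(f(\bar x\sigma))\in\mathit{expr}(V').$$

We first show that $\varphi$ is coherent. Put $\rho=[\bar x/\bar y]$ and $\gamma'(i)=\rho(x_i)$. If $d\rho=n_i$, then $\operatorname{ess}(d)$ is empty by Lemma 8, so $d=d\rho=n_i$. Thus $\rho$ preserves and reflects the pairs at which $\mathsf{APP}$ was altered, and it is a homomorphism $D_\gamma\to D_{\gamma'}$ for the symbols of $D(V)$. By initiality, $h_\gamma(d)\rho=h_{\gamma'}(d)$.

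The kernel of $h_{\gamma'}$ is a congruence that relates $\bar x\sigma$ to $\bar y\sigma$. Therefore
$$\varphi(\bar x)\rho=h_{\gamma'}(f(\bar x\sigma))=h_{\gamma'}(f(\bar y\sigma))=\varphi(\bar y)\rho.$$

By Lemmas 8 and 15, there are $t$ and $\bar z$ with $\varphi(\bar x)=t[\bar x/\bar z]$ for infinitely many $\bar x$. Apply $\sigma$. It follows that $f$ agrees with a syntactic function $P$ on $\mathit{expr}(V)$ at infinitely many pairwise disjoint tuples of distinct tags.

Now take any arguments $\bar a$, and apply Lemma 10(3) to representatives of $\bar a$, $f(\bar a)$ and $P(\bar a)$. Choose a tuple $\bar\tau$ of agreement whose indices miss the resulting finite sets. Let $\delta$ send these indices to the corresponding components of $\bar a$. Then $h=h_\delta$ fixes $\bar a$, $f(\bar a)$ and $P(\bar a)$, and sends $\bar\tau$ to $\bar a$. Compatibility gives
$$f(\bar a)=h(f(\bar a))=h(f(\bar\tau))=h(P(\bar\tau))=h(P(\bar a))=P(\bar a).\qquad∎$$

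## 6 Exotic functions with syntactic slices

Over a countably infinite field $\{a_0,a_1,\dots\}$, the series $\sum_n\prod_{i\le n}(x-a_i)(y-a_i)$ is polynomial in each variable but not in both [16]. We adapt this diagonal argument, with nesting in place of sums and products.

Let $A=\{a_0,a_1,\dots\}$ be enumerated without repetition. Suppose it carries a class of functions, called syntactic, that contains constants and projections and is closed under composition. A *guard* is a syntactic function $g(x,y,z)$ such that $g(a,a,z)$ is independent of $z$ for each $a$. It is *faithful* if $z\mapsto g(a,b,z)$ is injective whenever $a\ne b$.

Given a guard and unary syntactic functions $m_0,m_1,\dots$, put
$$C_n(x,y,z)=g\bigl(x,a_n,g(y,a_n,m_n(z))\bigr),$$
$$F_n(x,y)=C_0\bigl(x,y,C_1(x,y,\dots C_n(x,y,a_0)\dots)\bigr).$$

**Lemma 18.**

1. *The sequence $F_n(x,y)$ is eventually constant for all $x,y$. Its limit $f$ is separately syntactic and agrees on each finite set with a syntactic function.*
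2. *If $g$ is faithful and there is an injective syntactic pairing $\langle\cdot,\cdot\rangle$, then varying the $m_n$ gives $2^{\aleph_0}$ distinct limits.*

*Proof.* If $x=a_n$ or $y=a_n$, then $C_n(x,y,z)$ is independent of $z$. So $F_{n'}(x,y)=F_n(x,y)$ for all $n'\ge n$. The two slices of $f$ at $a_n$ are therefore those of $F_n$, and on a finite set $f$ agrees with every sufficiently late $F_n$.

For the second claim, take $\alpha\in\{a_0,a_1\}^{\mathbb N}$ and $m_n(z)=\langle\alpha_n,z\rangle$. Suppose that $\alpha$ and $\alpha'$ first differ at $k$, and evaluate both limits at $x=y=a_{k+1}$. For $n<k$, the map $C_n(x,y,\cdot)$ is injective and is the same for both sequences. If the two values were equal, we could cancel these maps, then the two guards in $C_k$, and then the pairing. This would give $\alpha_k=\alpha'_k$. ∎

For exclusive or, $\mathsf{APP}(x,z)\oplus\mathsf{APP}(y,z)$ is a faithful guard. Every failure of tautness gives one.

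**Lemma 19.** *Suppose that $E$ is not taut. Let $A\subseteq D(V)$ be closed under $\Omega$ and under an injective pairing whose values are rigid. Then these operations define a faithful guard on $A$.*

*Proof.* Choose an $\Omega$-term $t(x_1,\dots,x_p)$ and a renaming $\rho$ such that $x_1\in\operatorname{ess}(t)$ but $\rho(x_1)\notin\operatorname{ess}(t\rho)$. Let $\ell_i(a,b)$ be the $p$-tuple, coded by nested pairs, with $b$ in place $i$ and $a$ elsewhere. Put
$$u_i(a,b,z)=\begin{cases}\langle\ell_i(a,b),z\rangle&\text{if }\rho(x_i)=\rho(x_1),\\ \langle\ell_i(a,b),a\rangle&\text{otherwise,}\end{cases}$$
and let $g(a,b,z)=t(u_1(a,b,z),\dots,u_p(a,b,z))$.

If $a=b$, all the $\ell_i$ coincide. Then $g(a,a,z)$ is an instance of $t\rho$ in which $z$ affects only the value of the inessential variable $\rho(x_1)$. So $g$ is a guard.

If $a\neq b$, the $\ell_i$ are distinct, so the $u_i$ are distinct free generators by Lemma 7. Hence
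$$u_1(a,b,z)\in e(g(a,b,z))\subseteq\{u_1(a,b,z),\dots,u_p(a,b,z)\}.$$
If $g(a,b,z)=g(a,b,z')$, it follows that $u_1(a,b,z)=u_i(a,b,z')$ for some $i$. The first components force $i=1$, and the second components give $z=z'$. ∎

**Proof of Theorem 4.** Theorem 5 and Lemma 17 give (a)⇒(b). Separately syntactic functions are compatible, so (b)⇒(c)⇒(d). Lemma 13 gives (d)⇒(e).

Suppose that (a) fails. Then $\mathit{expr}(V)$ is countably infinite. Lemmas 18 and 19, with $\mathsf{APP}$ as the pairing, give the $2^{\aleph_0}$ functions in the last sentence of the theorem.

If (e) also held, consider the map
$$W\mapsto\mathsf{LAM}\bigl(\lambda x.\,\mathsf{LAM}(\lambda y.\,W(x,y))\bigr)$$
on separately syntactic functions. The inner arguments of $\mathsf{LAM}$ satisfy $\mathsf{abstr}$ by (H1), and the outer one does by (H3). Two uses of (H2) show that the map is injective. This embeds an uncountable set in $\mathit{expr}(V)$, a contradiction. ∎

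## 7 Equations that involve binders

To apply Theorem 5 to λ-calculi, we need a test for tautness.

**Lemma 20.** *Suppose that equality in a syntax of finite terms is generated by a confluent reduction that creates no free variables. Suppose also that, for every renaming $\rho$, each step $t\rho\to u$ comes from a step $t\to u'$ with $u'\rho=u$. Then the syntax is taut.*

*Proof.* Let $z\notin\operatorname{ess}(t\rho)$ and $y\neq z$. By (1), the terms $t\rho$ and $t\rho[y/z]$ have a common reduct $u$, in which $z$ is not free. Lift the reduction to $t\to^*u'$ with $u'\rho=u$. No variable in $\rho^{-1}(z)$ is free in $u'$, so none is essential in $t$. ∎

The lifting condition holds for β, for η, and for left-linear first-order rules, since none of these compares free variables.

In a λ-calculus, the syntactic functions are the *representable* ones, $\bar a\mapsto F\bar a$. The congruences are the equivalence relations respected by application.

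**Theorem 21.**

1. *On open untyped λ-terms over infinitely many variables, every compatible function is representable modulo β, modulo βη, and modulo any consistent λ-theory that equates terms with the same Böhm tree.*
2. *On closed untyped λ-terms modulo β, there are $2^{\aleph_0}$ separately representable binary functions, so the slice property fails.*

*Proof.* For β and βη, apply Lemma 20 and Theorem 5. A theory of the third kind is contained in $\mathcal H^*$, and terms equal in $\mathcal H^*$ have the same Böhm tree up to possibly infinite η-expansion [4, §16.2]. Such expansion does not change the free variables of a tree. Since Böhm trees commute with renaming, (1) shows that $\operatorname{ess}(t)$ is the set of free variables of the Böhm tree of $t$. The theory is therefore taut.

For the second claim we use a theorem of Statman [17]. If $\sim$ is a recursively enumerable equivalence relation on closed terms that contains β-equality, then some closed $H$ satisfies
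$$HM=_\beta HN\iff M\sim N.$$
Let $M\sim N$ mean that $M=_\beta N$, or that each of $M,N$ is β-equal to a closed Church triple whose first two components coincide. Then $H\langle x,y,z\rangle$ is a faithful guard, and Lemma 18 applies. ∎

Hybrid is untyped, and its one binder has second order. The same exact criterion holds for simply typed signatures of any order.

**Theorem 22.** *Consider simply typed λ-terms over one base type $o$, with countably many constants and a countably infinite set of variables of each type. Take them modulo βη and a consistent first-order theory $E$ on $o$. If $E$ is taut, every compatible function, at any types, is representable. Otherwise the slice property already fails for binary functions on terms of type $o$.*

*Proof.* By a theorem of Breazu-Tannen [6], two terms are equal modulo βη and $E$ exactly when their η-long β-normal forms are equal modulo $E$ alone.

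Translate terms into $D(V)$, reading λ as $\mathsf{ABS}$, a fully applied symbol of $\Omega$ as that symbol, and other applications as $\mathsf{APP}$. The *code* of a term is the translation of its long normal form. Steps of $E$ translate into steps of $E$, so equal terms have equal codes.

Conversely, long normal forms of the same type and context with equal codes are equal. We argue by induction on the larger size. After removing the leading abstractions, write both as $\Omega$-terms applied to subterms headed by a variable or a constant outside $\Omega$. These subterms have rigid codes. Two of them with the same code have the same head and, by induction, equal arguments. By the freeness in Lemma 7, $E$ proves the equation between the outer $\Omega$-terms once such subterms are identified.

Codes commute with renaming, so by (1) they preserve essential variables. If $E$ is taut, Lemma 8 and Theorem 5 now apply. Otherwise apply Lemmas 18 and 19 to the codes of terms of type $o$, with the pairing $\langle a,b\rangle=w\,a\,b$ for a variable $w:o\to o\to o$. ∎

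Thus extensionality for functions preserves the slice property. Extensionality for Booleans does not.

**Proposition 23.** *Consider the simply typed λ-calculus with a base type $o$, Booleans, and a countably infinite set of variables of each type. Take any theory that proves $(\mathsf{if}\ b\ \mathsf{then}\ x\ \mathsf{else}\ x)=x$ and is valid in the set model with $o=\{0,1\}$. Then the slice property fails at type $o$.*

*Proof.* Enumerate the terms of type $o$ modulo the theory as $a_0,a_1,\dots$, and fix representatives. Use the guard
$$g(x,y,z)=\mathsf{if}\ q\,z\ \mathsf{then}\ x\ \mathsf{else}\ y,$$
with $q$ a variable. Take $m_n(z)=r_n\,z$, where the variables $r_n:o\to o$ are distinct and $r_n$ does not occur in $a_0,\dots,a_n$. Let $f$ be the limit from Lemma 18(1).

Fix $k$ and a variable $x:o$ absent from $a_0,\dots,a_k$. Interpret $x$ as $1$, $q$ as the test for $1$, each $r_n$ with $n<k$ as the identity, and $r_k$ as a constant function with value $\varepsilon$. Interpret all other variables as constantly $0$ or false.

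Every variable except $x$ and $r_k$ satisfies the logical predicate given by $\{0\}$ at $o$ and by both truth values at the Booleans. So $a_0,\dots,a_k$ denote $0$. Since $g(1,0,z)$ denotes $z$, the term $f(x,x)$ denotes $\varepsilon$. Hence $r_k$ is essential in $f(x,x)$. By (1), a term representing $f$ would have every $r_k$ as an essential variable, which is impossible. ∎

## 8 Limits of the criteria

The necessity of tautness relied on a free binary constructor. Without one, no arithmetical condition on the theory can take its place.

**Proposition 24.** *For first-order theories given by a decision procedure for their equations, the slice property of the free algebra of countably infinite rank is $\Pi^1_1$-hard.*

*Proof.* We reduce from well-foundedness of recursive trees $S\subseteq\mathbb N^{<\omega}$. Let $V=\{v_1,v_2,\dots\}$. Let $A$ consist of $V$, an element $0$, and the expressions $p_s(u,v,w_1,\dots,w_n)$ such that

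- $s\in S$ has length $n$;
- $u,v\in V$ and $w_i\in V\cup\{0\}$;
- $w_1,\dots,w_{n-1}\notin\{u,v\}$.

Define an operation $p_s$ on $A$ as follows. Replace every argument outside $V$ by $0$. If one of the first two arguments is $0$, return $0$. Otherwise truncate $s$ and $\bar w$ just after the first $w_k\in\{u,v\}$, if there is one.

Substitution preserves equalities between arguments and keeps non-variables outside $V$. Hence every map $V\to A$ extends to an endomorphism. So $A$ is free on $V$ for its own equational theory, which is decidable uniformly in $S$. The essential variables of an element are the ones displayed in it.

If $S$ has an infinite branch $\beta$, let $f(a,b)$ be the eventual value of $p_{\beta|n}(a,b,v_1,\dots,v_n)$. Its slices at $v_k$ are given by $n=k$, and its other slices are constant. It is not syntactic, because $f(v_k,v_k)$ has $k$ essential variables.

Conversely, let $f$ be compatible but not syntactic. By Lemma 16 we can choose tuples $\bar x_j$ in a frame so that $f(\bar x_j)$ has at least $j+2$ essential variables, none of them in $\bar x_{j+1}$. Then $f(\bar x_j)$ has a head $p_{s_j}$ with $|s_j|\geq j$. Coherence gives
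$$f(\bar x_j)=f(\bar x_{j+1})[\bar x_j/\bar x_{j+1}].$$
So $s_j$ is a prefix of $s_{j+1}$, and $S$ has an infinite branch. ∎

The sufficiency of uncountably many variables relied on finite supports. For infinitary syntax, the question can be independent of ZFC.

**Proposition 25.** *Allow countable supports in Definition 1. Every such syntax with one sort and $2^{\aleph_0}$ variables has the slice property if and only if the continuum hypothesis fails.*

*Proof.* Suppose that $2^{\aleph_0}\geq\aleph_2$, and let $f$ be compatible. Fix a countable support for each term. Take a frame of $\aleph_2$ tuples and single out $\aleph_1$ of them. The support of each $f(\bar y)$ misses one of the latter, so a single $\bar x$ is missed for $\aleph_2$ tuples $\bar y$. As in Lemma 15, $f(\bar y)=f(\bar x)[\bar y/\bar x]$ for these tuples. Any countable set of variables misses one of them, so the last step of Lemma 16 shows that $f$ is syntactic.

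Now assume the continuum hypothesis. Let $A$ be the least set of functions $[0,1]^V\to[0,1]$ that contains the projections and is closed under $|a-b|$ and nonempty countable infima and suprema. Substitution is composition. Enumerate $A$ as $(a_\alpha)_{\alpha<\omega_1}$, and choose distinct variables $v_\alpha$, leaving uncountably many unused. Put
$$f(x,y)=\sup_{\alpha<\omega_1}\ \inf\bigl(\{v_\alpha\}\cup\{|x-a_\beta|,\ |y-a_\beta|:\beta\le\alpha\}\bigr).$$
If either argument is $a_\delta$, the terms with $\alpha\ge\delta$ vanish. So $f$ takes values in $A$ and is separately syntactic.

Given $\alpha$, choose an unused variable $x$ outside countable supports of the $a_\beta$ with $\beta\le\alpha$. Give $x$ the value $1/2$, give $v_\alpha$ a value $\varepsilon\in\{0,1\}$, and give all other variables the value $0$. These $a_\beta$ then have values in $\{0,1\}$, and $f(x,x)$ has value $\varepsilon/2$. A support of a term representing $f$ would thus contain every $v_\alpha$, and could not be countable. ∎

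## 9 Conclusion

For consistent first-order equations over a countable signature, Hybrid's interface is available exactly when the theory is taut or the variables are uncountable. In these cases $\mathsf{abstr}$ simply expresses preservation of congruences. An implementation that must accommodate arbitrary first-order equations should therefore use an uncountable type of variables.

The closest classical results are those of Carroll [7] and Palais [16]. Separately polynomial functions over a field are polynomial exactly when the field is finite or uncountable. The uncountable pigeonhole argument and the diagonal construction used here descend from that work.

For the λ-calculus, Barendregt, Bergstra, Klop and Volken [5] studied when local representability implies representability. Their positive result for the open term model of βη amounts to the slice property for that model, and they also gave negative results for closed term models. Theorem 21(1) assumes only compatibility and covers further theories.

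An algebra whose compatible functions are all polynomials is called *affine complete* [13]. This is known for algebras of binary trees and for free monoids on at least two letters [2, 3, 8], by arguments that also use the kernels of substitutions. Our proof that (a)–(d) are equivalent remains valid if $\mathsf{ABS}$ and $\mathsf{BND}$ are deleted. It thus extends the theorem for full binary trees to a classification over all theories with a countable signature.

Tautness itself is not new. The name comes from Manes's term for functors that preserve inverse images [14]. Gumm [11] studied this condition for free algebras, using the notion of weak independence from [9]. The contribution here is its equivalence with the slice property, with affine completeness, and with the existence of the interface.

For general equations with binders we have shown only that tautness is sufficient. Exact criteria for natural classes of such theories, beyond Theorem 22, remain to be found. We have also not addressed induction principles modulo equations, or a formalization in Isabelle/HOL.
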